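# Gaussian Pre-Activations without Independence: How Close Can a Finite Network Get?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolinski and Arbel designed weight distributions and activation functions that keep the pre-activations of a network Gaussian, provided that the pre-activations of each layer are independent. This assumption fails at finite width, and we remove it. For i.i.d. symmetric weights and a continuous activation function, under mild regularity conditions, we show that the largest total variation distance between a pre-activation and $\mathcal N(0,1)$ has exact order $n^{-\rho}$. Here $n$ is the width and $\rho$ is an explicit integer. Gaussian weights always give $\rho=1$, the known sharp rate. With Weibull or uniform weights, we construct for every $K$ a width-independent activation function with error $O(n^{-K})$, uniformly in the depth. No pair beats all powers of $n$. For monotone activation functions we determine the best possible rate: it is $n^{-1}$ for odd functions, $n^{-3}$ for positive ones, and $n^{-5}$ in general.

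## Notations and vocabulary

$G$ is a standard Gaussian variable, with density $\gamma$ and CDF $\Phi$, and $\gamma_q$ is the density of $\mathcal N(0,q)$. The Hermite polynomials are defined by $e^{tz-t^2/2}=\sum_m H_m(z)t^m/m!$. We write $d_{\rm TV}$ and $d_{\rm KS}$ for the total variation and Kolmogorov–Smirnov distances, so that $d_{\rm KS}\le d_{\rm TV}$. The symmetric Weibull law $\mathcal W(\theta,1)$ has density $\frac\theta2|w|^{\theta-1}e^{-|w|^\theta}$. A *pair* $(\mathrm P,\phi)$ consists of a weight distribution and an activation function. Neither may depend on the widths or on the layer.

## 1 Introduction

Consider a network whose widths $n_0,n_1,\dots$ are all at least $n$, and whose pre-activations satisfy
$$Z_i^{l+1}=\frac1{\sqrt{n_l}}\sum_{j=1}^{n_l}W^l_{ij}\,\phi(Z^l_j)+B^l_i,\qquad l\ge0. \tag{1}$$
The weights $W^l_{ij}\sim\mathrm P$ and the biases $B_i^l\sim\mathcal N(0,\sigma_b^2)$ are independent of each other and of $\mathbf Z^0$. Unless stated otherwise, $\mathbf Z^0\sim\mathcal N(0,I)$, which is what a normalized input gives after a first layer with Gaussian weights. We ask how close to $\mathcal N(0,1)$ a good choice of $(\mathrm P,\phi)$ can keep the law of $Z^l_i$.

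**Gaussian pre-activations by design.** Pre-activations become Gaussian at infinite width (Neal, 1996; Matthews et al., 2018), and the Edge of Chaos analysis treats them as such (Poole et al., 2016). To justify this at finite width, Wolinski and Arbel (2025) look for pairs such that
$$W\phi(G)\sim\mathcal N(0,1),\qquad W\sim\mathrm P\text{ independent of }G. \tag{2}$$
For $\mathrm P=\mathcal W(\theta,1)$ with $\theta>2$, they numerically approximate two increasing solutions: an odd one, $\phi^{\rm o}_\theta$, and a positive one, $\phi^{\rm p}_\theta$. Identity (2) makes the next layer Gaussian when the current layer has *independent* Gaussian coordinates. It gives no guarantee beyond that step, and they observe a drift with $\phi^{\rm o}_\theta$.

**Rates at finite width.** For Gaussian weights and fixed depth, Favaro et al. (2025) prove the rate $n^{-1}$ in total variation, with a matching lower bound. Celli and Peccati (2025) extend it to several dimensions. For general weights, Celli (2026a) obtains $n^{-1/2}$, with constants that can be depth-free for bounded activation functions; see also Balasubramanian and Ross (2025) and Giovagnini et al. (2026). Higher accuracy is known when the Gaussian is replaced by an Edgeworth approximation (Celli, 2026b; Nica and Ortmann, 2026). Carvalho et al. (2023) ask whether the initialization can speed up convergence to the Gaussian itself, and cancel the $n^{-1/2}$ term for one hidden layer. We know of no earlier bound faster than $n^{-1}$ for a deep network with i.i.d. weights and a continuous, non-constant activation function.

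**Contributions.** We keep the i.i.d. initialization and make no independence assumption on the hidden layers.

- We compute the exact exponent of the error for every admissible pair, and give a condition under which the bound is uniform in the depth (Theorem 1).
- We solve (2) exactly for all $\theta\ge2$ (Proposition 2).
- We modify $\phi_\theta^{\rm p}$ on a bounded interval so that (2) still holds and the error is $O(n^{-K})$ at all depths, for any prescribed $K$. We also characterize the weight distributions that allow arbitrarily high exponents (Theorem 2).
- We find the optimal exponents for monotone activation functions (Theorem 3).

The rates in the following table are attained uniformly in the depth.

| Activation function | Best rate over admissible pairs |
|---|---|
| monotone and odd | $n^{-1}$ |
| monotone, of constant sign | $n^{-3}$ |
| monotone | $n^{-5}$ |
| continuous | any $n^{-K}$, but no pair achieves all $K$ |

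**Summary of the paper.** Section 2 states the assumptions. Section 3 gives the exponent of a pair, and Section 4 optimizes it. The longer proofs are in the appendices.

## 2 Assumptions about the network

Let $W\sim\mathrm P$, $B\sim\mathcal N(0,\sigma_b^2)$ and $G$ be independent, and let $\sigma_w^2=\mathbb EW^2$. The variance map of Poole et al. (2016) is
$$\mathcal V(q)=\mathbb E\,v(\sqrt q\,G),\qquad v:=\sigma_b^2+\sigma_w^2\phi^2 .$$

**Definition 1 (Admissible pair).** A pair is *admissible*, with bias variance $\sigma_b^2\ge0$, if:

- (A1) $\mathrm P$ is symmetric, has finite moments of all orders, and $\sigma_w>0$. If $\sigma_b=0$, it also has a density of bounded variation.
- (A2) $\phi$ is continuous, non-constant and polynomially bounded.
- (A3) $\mathcal V(1)=1$.

By continuity, $\phi^2$ is then non-constant too. Differentiating $\gamma_q$ gives
$$\mathcal V'(q)=\frac1{2q}\,\mathbb E[v(\sqrt q\,G)H_2(G)]. \tag{3}$$
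The next condition is used only to obtain bounds that are uniform in the depth.

**Definition 2 (Stable pair).** An admissible pair is *stable* if $\phi(z)=o(|z|)$ at infinity and there are $q_*>0$ and $\kappa\in(0,1)$ such that
$$\inf_z\frac{v(z)+v(-z)}2>q_*,\qquad |\mathcal V(q)-1|\le\kappa|q-1|\quad\text{for all }q\ge q_* .$$

This forces $q_*<1$, and hence $|\mathcal V'(1)|\le\kappa$.

## 3 Propagating dependent pre-activations

### 3.1 The Gaussian order of a pair

**Definition 3 (Gaussian order).** For integers $k,r\ge1$, let
$$d_k=\mathbb E\,H_{2k}(W\phi(G)+B),\qquad c_{k,r}=\mathbb E[\phi(G)^{2k}H_{2r}(G)].$$
With $\min\emptyset=\infty$, the *order* of the pair is $\rho=\min(\rho_1,\rho_2)$, where
$$\rho_1=\min\{k-1: d_k\neq0\},\qquad \rho_2=\min\{2k+r-2: c_{k,r}\ne0\}.$$

The exponent $\rho_1$ is the classical one for sums of independent variables, and (2) makes it infinite. The exponent $\rho_2$ measures the effect of dependence.

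**Proposition 1.** *Every admissible pair has $1\le\rho<\infty$.*

*Proof.* (A3) gives $d_1=0$, so $\rho\ge1$. Suppose that $c_{1,r}=c_{2,r}=0$ for all $r$. Then $f=(\phi^2-\phi(0)^2)^2$ is orthogonal to every $H_{2r}$ with $r\ge1$, so its even part is constant. Since $f\ge0$ and $f(0)=0$, we get $f=0$, contradicting (A2). ∎

**Theorem 1 (Exact rate).** *Let $(\mathrm P,\phi)$ be admissible, of order $\rho$. The positive constants below do not depend on the widths.*

*(a) For every $L$, $\ \max_{l\le L}d_{\rm TV}(Z_1^l,G)\le C_L\,n^{-\rho}$.*

*(b) If $n_0=n_1=n$ is large enough, then $\ \max_{l\in\{1,2\}}d_{\rm KS}(Z^l_1,G)\ge c\,n^{-\rho}$.*

*(c) If the pair is stable, then*
$$\sup_{l\ge0}\,d_{\rm TV}(Z_1^l,G)\le C\,n^{-\rho}.$$

*(d) Suppose that the pair is stable, and let $\mathbf Z^0$ be any vector with $\max_j\|Z_j^0\|_p\le M_p$ for every $p<\infty$. Then $d_{\rm TV}(Z_1^l,G)\le C(n^{-\rho}+e^{-cl})$, where $C$ and $c$ depend only on the pair and on $(M_p)$.*

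The proof is in Appendix A. Part (d) covers inputs that are not exactly normalized.

**Remark 1.** For Gaussian weights, $d_2=3\operatorname{Var}v(G)>0$. So $\rho=1$ for every $\phi$, in agreement with Favaro et al. (2025).

### 3.2 Where does the exponent come from?

Given $\mathbf Z^{l-1}$, the coordinates of $\mathbf Z^l$ are i.i.d. with a random symmetric law $\mu_l$. We set $\mu_0=\mathcal N(0,1)$. This structure also underlies the cumulant recursions of Yaida (2020) and Hanin (2024). Define
$$a_r^l=\int\frac{H_{2r}}{(2r)!}\,d\mu_l,\qquad m_r^l=\mathbb E\,a_r^l,$$
$$p_k(z)=\frac{\mathbb EH_{2k}(W\phi(z)+B)}{(2k)!},\qquad \zeta_k^l=n_l^{1-k}\int p_k\,d\mu_l .$$

**Lemma 1.** *As formal power series in $x$,*
$$1+\sum_{r\ge1}a_r^{l+1}x^r=\prod_{j=1}^{n_l}\Big(1+\sum_{k\ge1}n_l^{-k}p_k(Z_j^l)x^k\Big), \tag{4}$$
$$1+\sum_{r\ge1}m_r^{l+1}x^r=\mathbb E\Big(1+\frac1{n_l}\sum_{k\ge1}\zeta_k^lx^k\Big)^{n_l}. \tag{5}$$

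*Proof.* Split the bias into $n_l$ independent Gaussian parts. Then $Z_1^{l+1}=n_l^{-1/2}\sum_j\xi_j$ with $\xi_j=W_j\phi(Z_j^l)+B_j$. Put $s=t/\sqrt{n_l}$, so that $e^{tZ_1^{l+1}-t^2/2}=\prod_je^{s\xi_j-s^2/2}$. Take expectations given $\mathbf Z^l$, coefficient by coefficient. The odd terms vanish, which gives (4) with $x=t^2$. Given $\mathbf Z^{l-1}$, the factors in (4) are i.i.d., which gives (5). ∎

In Appendix A we show that $a_r^l$ has size at most $n^{-r/2}$. A non-zero $c_{k,r}$ passes this fluctuation on to $\zeta_k^l$, with size $n^{1-k-r/2}$. The quadratic term of (5) then squares it, which produces the exponent $2k+r-2$.

**Remark 2.** A high order does not make the neurons independent: $\operatorname{Cov}((Z_1^1)^2,(Z_2^1)^2)=\operatorname{Var}v(G)/n_0$ for every pair. Like the Gaussian hypothesis of Wolinski and Arbel, our results concern the law of each pre-activation.

## 4 Imposing a high Gaussian order

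By Theorem 1, the error is $O(n^{-K})$ at every fixed depth if and only if the following two constraints hold.

> **Constraint 1.** The first $2K$ moments of $W\phi(G)+B$ are those of $\mathcal N(0,1)$.

> **Constraint 2.** $\mathbb E[\phi(G)^{2k}H_{2r}(G)]=0$ for all $k,r\ge1$ with $2k+r\le K+1$.

The first constraint involves $\phi$ only through the law of $\phi(G)$. The second depends on where $\phi$ takes its values. So we first choose this law, and then rearrange $\phi$.

### 4.1 Obtaining the law of the activations exactly

Wolinski and Arbel fit this law numerically, after finding its Mellin transform too hard to invert. It can be obtained from two classical factorizations, due to Box and Muller (1958) and to Shanbhag and Sreehari (1977).

**Proposition 2.** *Let $\theta\ge2$. Take independent variables $W\sim\mathcal W(\theta,1)$, $U$ uniform on $(0,1)$, and $S>0$ stable with $\mathbb Ee^{-\lambda S}=e^{-\lambda^{2/\theta}}$. Set*
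$$Y_\theta=\sqrt2\,\sin(\pi U/2)\,S^{-1/\theta}.$$
*Then $WY_\theta\sim\mathcal N(0,1)$. The quantile function $Q_\theta$ of $Y_\theta$ is positive and locally Lipschitz on $(0,1)$. The function $\phi^{\rm p}_\theta=Q_\theta\circ\Phi$ satisfies (2) and is $o(|z|)$. For $\theta=2$ we have $S=1$ and*
$$\phi_2^{\rm p}(z)=\sqrt2\,\sin\!\Big(\frac\pi2\Phi(z)\Big).$$

*Proof.* The variable $E=|W|^\theta$ is standard exponential. So is $E'=(E/S)^{2/\theta}$, since $\mathbb P(E'>x)=\mathbb Ee^{-x^{\theta/2}S}=e^{-x}$. Thus $|W|Y_\theta=\sqrt{2E'}\sin(\pi U/2)$, which has the law of $|G|$ by polar coordinates.

The density of $\sqrt2\sin(\pi U/2)$ is at least $\sqrt2/\pi$ on $(0,\sqrt2)$. Hence the density of $Y_\theta$ is locally bounded below on $(0,\operatorname{ess\,sup}Y_\theta)$, and $Q_\theta$ is locally Lipschitz.

Finally, for every $w>0$,
$$\mathbb P\big(|G|\ge w\phi_\theta^{\rm p}(z)\big)\ge e^{-w^\theta}(1-\Phi(z)).$$
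Taking logarithms gives $\limsup_{z\to+\infty}\phi_\theta^{\rm p}(z)/z\le1/w$. On the negative half-line, $\phi_\theta^{\rm p}$ is bounded. ∎

### 4.2 Reaching any order

**Lemma 2 (Folding).** *Let $\sigma_b=0$ and let $\mathrm P$ satisfy (A1). Let $Q:(0,1)\to(0,\infty)$ be continuous, non-decreasing and non-constant, with $\sigma_w^2\int Q^2=1$ and $Q(\Phi(z))=o(|z|)$. For every $K$ there is a Lipschitz map $T:(0,1)\to(0,1)$ such that:*

- *$T$ preserves Lebesgue measure and is the identity near $0$ and $1$;*
- *$\phi=Q\circ T\circ\Phi$ forms a stable pair with $\mathrm P$, and $c_{k,r}=0$ for all $k,r\le K$.*

The proof is in Appendix B.

**Theorem 2 (Every polynomial rate).** *Let $\sigma_b=0$.*

*(a) Let $\theta\ge2$, $\mathrm P=\mathcal W(\theta,1)$ and $K\ge1$. There is a positive, locally Lipschitz $\phi$, equal to $\phi^{\rm p}_\theta$ outside a bounded interval, that satisfies (2) exactly and for which*
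$$\sup_{l\ge0}d_{\rm TV}(Z_1^l,G)\le C_{\theta,K}\,n^{-K}\qquad\text{for all widths }n_l\ge n\ge1 .$$

*(b) A law $\mathrm P$ satisfying (A1) belongs to admissible pairs of arbitrarily high order if and only if $WY\sim\mathcal N(0,1)$ for some $Y\ge0$ that is independent of $W$ and has infinite support. The pairs can then be chosen stable.*

*Proof.* (a) Apply Lemma 2 to $Q_\theta$. Since $\phi(G)$ has the law of $Y_\theta$, identity (2) holds and $\rho_1=\infty$. Also $\rho_2>K$, so Theorem 1(c) applies.

(b) Suppose that $Y$ exists, and fix $K$. The vector $(\mathbb EY^{2k})_{1\le k\le K}$ is interior to the convex hull of $\{(x,\dots,x^K):x>0\}$. Otherwise a supporting hyperplane would give a non-zero polynomial vanishing on the support of $Y^2$.

The vector is therefore interior to the hull of finitely many points of this curve, with abscissas in some $(0,M]$. So it is the moment vector of a mixture of these atoms and of the uniform law on $[0,M]$, the latter with a small positive weight. Let $Q^2$ be the quantile function of this mixture. Then $Q$ is positive, bounded and continuous, and Lemma 2 gives a stable pair of order at least $K$.

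Conversely, let $(\mathrm P,\phi_j)$ have order at least $j$. Then $\mathbb E\phi_j(G)^{2k}=(2k-1)!!/\mathbb EW^{2k}$ for $k\le j$. A subsequence of $|\phi_j(G)|$ converges in law to some $Y$ with these even moments. Thus $WY$ has Gaussian moments, and so it is Gaussian. If $Y$ had finite support $\{y_i\}$, then $\mathbb E\prod_i(\phi_j(G)^2-y_i^2)^2=0$ for large $j$. This contradicts (A2). ∎

**Remark 3.** Part (b) applies to uniform weights: if $W$ is uniform on $[-1,1]$, take for $Y$ the norm of a standard Gaussian vector in $\mathbb R^3$.

### 4.3 How far can a monotone activation function go?

The functions of Theorem 2 oscillate, and the next result shows that high orders require giving up monotonicity.

**Theorem 3 (Monotone activation functions).** *Let $(\mathrm P,\phi)$ be admissible, with $\phi$ monotone.*

*(a) If $\phi$ is odd, then $\rho=1$.*

*(b) If $\phi$ has constant sign, then $\rho\le3$. Equality holds for $(\mathcal W(2,1),\phi_2^{\rm p})$.*

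*(c) In all cases $\rho\le5$. Equality holds for a pair with $\sigma_b=0$ and a bounded $\phi\in C^\infty$.*

*Each of the values $1$, $3$ and $5$ is attained by a stable pair in the corresponding class.*

*Proof.* Let $f$ be continuous, polynomially bounded and monotone on each of finitely many intervals covering $\mathbb R$. Integration by parts gives
$$\mathbb E[f(G)H_{2r}(G)]=\int H_{2r-1}\,\gamma\,df. \tag{6}$$
In particular, $\mathbb E[f(G)H_2(G)]>0$ if $f$ is non-constant, non-increasing on $\mathbb R^-$ and non-decreasing on $\mathbb R^+$.

(a) Taking $f=\phi^2$ gives $c_{1,1}>0$. For a stable example, take $\phi=\tanh$, $\mathrm P=\mathcal N(0,1/4)$, and $\sigma_b^2\ge3/4$ determined by (A3). By (3), $|\mathcal V'(q)|\le\sqrt2/4$ for $q\ge q_*=1/2$.

(b) Now $\phi^2$ is monotone. Taking $f=(\phi^2-\phi(0)^2)^2$ gives $c_{2,1}-2\phi(0)^2c_{1,1}>0$, so $\rho_2\le3$.

For $(\mathcal W(2,1),\phi^{\rm p}_2)$ we have $\rho_1=\infty$ and $\sigma_w=1$. Moreover $\phi^2-1=-\cos(\pi\Phi)$ is odd, so every $c_{1,r}$ vanishes and $\rho=3$. The even part of $v$ equals $1$, so $\mathcal V\equiv1$ and the pair is stable.

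(c) The bound is proved in Appendix C, and the pair is built in Appendix D. ∎

**Remark 4.** The odd family of Wolinski and Arbel thus has order exactly $1$, and their positive family has order at most $3$. The value $3$ is reached at the endpoint $\theta=2$, just outside their parameter range. For this pair, at constant width and uniformly in $l\ge2$,
$$d_{\rm TV}(Z^l_1,G)=\big(A+O(n^{-1/2})\big)\,n^{-3},\qquad 0<A<0.011 .$$
The constant $A$ is computed in Appendix A.5.

## 5 Discussion

**Role of i.i.d. weights.** The obstructions above rely on the weights being i.i.d. Suppose that (2) holds, that $\sigma_b=0$, and that the widths do not increase. Take $\mathbf W^l=\sqrt{n_l}\,\mathbf O^l\mathbf D^l$, where $\mathbf O^l$ is a fixed matrix with orthonormal rows and $\mathbf D^l$ is diagonal with i.i.d. entries of law $\mathrm P$. By induction, $\mathbf D^l\phi(\mathbf Z^l)$ and $\mathbf Z^{l+1}$ are then exactly standard Gaussian vectors.

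**Limitations.** We consider one input and one neuron at a time. The constants in Theorem 2 are not explicit and may grow quickly with $K$. We have run no experiments and make no claim about training. The explicit pair $(\mathcal W(2,1),\phi_2^{\rm p})$ is the natural first one to test.

**How close can a finite network get?** With i.i.d. weights and a fixed continuous activation function, it can get within any prescribed power of $1/n$ of the Gaussian, at all depths at once. No admissible pair does better than a power, and no monotone one does better than $n^{-5}$.

## Appendix A. Proof of Theorem 1

We write $X=\mathcal O(\varepsilon)$ if $\|X\|_p\le C_p\varepsilon$ for every $p<\infty$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. For a signed measure $\nu$, let $\|\nu\|_{(D)}=\int(1+|z|)^Dd|\nu|$.

Constants never depend on the widths. They may depend on $l$, except for stable pairs. Since $d_{\rm TV}\le1$, we may assume that $n$ is large.

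### A.1 Moments

For $p\ge2$, the symmetry of $\mathrm P$ and the inequalities of Khintchine and Minkowski give
$$\|Z_i^{l+1}\|_p\le C_p\big(1+\max_j\|\phi(Z^l_j)\|_p\big).$$
Hence $Z_i^l=\mathcal O(1)$. If $\phi(z)=o(|z|)$, the right side is at most $C_p'+\frac12\max_j\|Z_j^l\|_p$, so the bound is uniform in $l$. By Jensen's inequality, $\|\mu_l\|_{(D)}=\mathcal O(1)$ for every $D$.

### A.2 The conditional law of a layer

Let $q_l$ be the variance of $\mu_l$. The next proof follows the classical Fourier method for Edgeworth expansions (Petrov, 1975).

**Lemma 3.** *Fix integers $D,J$ and a number $q_*\in(0,1)$.*

*(i) $\mathbf 1_{\{q_l\ge q_*\}}\|\mu_l-\gamma_{q_l}\|_{(D)}=\mathcal O(n^{-1/2})$.*

*(ii) If $q_l-1=\mathcal O(n^{-1/2})$, then $a_r^l=\mathcal O(n^{-r/2})$ for each $r$, and*
$$\Big\|\mu_l-\gamma\Big(1+\sum_{r=1}^Ja^l_rH_{2r}\Big)\Big\|_{(D)}=\mathcal O(n^{-J/3}). \tag{7}$$

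*Proof.* The case $l=0$ is trivial. Let $l\ge1$ and drop this index. Put $N=n_{l-1}\ge n$ and $y_j=\phi(Z_j^{l-1})/\sqrt N$. If $\psi$ is the characteristic function of $W$, then
$$\hat\mu(t)=e^{-\sigma_b^2t^2/2}\prod_j\psi(ty_j).$$

*Coefficients.* As formal series,
$$1+\sum_ra_rx^r=\exp\Big(\frac{q-1}2x+\sum_{k\ge2}\frac{\operatorname{cum}_{2k}(W)}{(2k)!}\sum_jy_j^{2k}\,x^k\Big).$$
For $k\ge2$ we have $\sum_jy_j^{2k}=\mathcal O(n^{1-k})=\mathcal O(n^{-k/2})$. This proves the bound on $a_r$ in (ii).

*Reduction to densities.* Let $\nu$ be the difference of measures in (i) or (ii). By A.1, $\|\nu\|_{(D')}=\mathcal O(1)$ for every $D'$. So negligible events contribute $\mathcal O(n^{-A})$ to $\|\nu\|_{(D)}$ for every $A$, and so does the region $|z|>n^{1/(4D+4)}$. On the remaining region, the weight $(1+|z|)^D$ has integral $O(n^{1/4})$.

By Fourier inversion, it therefore suffices to bound $\int|\hat\nu|$ by $Cn^{-3/4}$ in (i) and by $Cn^{-(J+1)/3}$ in (ii), outside a negligible event. Let $\epsilon=1/40$. By Markov's inequality and a union bound, we may assume that $\max_j|y_j|\le N^{\epsilon-1/2}$. In (ii) we may also assume that $|q-1|\le n^{-1/3}$. In both cases $q\ge q_*$.

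*High frequencies.* If $\sigma_b>0$, then $|\hat\mu(t)|\le e^{-\sigma_b^2t^2/2}$.

If $\sigma_b=0$, (A1) gives $\psi(s)=O(1/|s|)$ at infinity, $|\psi(s)|<1$ for $s\ne0$, and $\psi(s)=1-\sigma_w^2s^2/2+O(s^4)$. Hence $|\psi(s)|\le(1+cs^2)^{-1/2}$ for some $c>0$. Put $M=n^{1-2\epsilon}$, so that $My_j^2\le1$. By concavity,
$$\log(1+ct^2y_j^2)\ge My_j^2\log(1+ct^2/M).$$
Summing over $j$ gives
$$|\hat\mu(t)|\le(1+ct^2/M)^{-Mq_*/(2\sigma_w^2)}.$$
This bound decreases in $M$, so for large $n$ we may replace $M$ by any fixed constant.

In both cases, $\int_{|t|>n^\epsilon}|\hat\mu|=O(n^{-A})$ for every $A$. The same holds for the two approximating measures, since the $a_r$ are bounded on our event in (ii).

*Low frequencies.* Let $|t|\le n^\epsilon$. The function $\omega(s)=\log\psi(s)+\sigma_w^2s^2/2$ is smooth near $0$ and is $O(s^4)$. With $R(t)=\sum_j\omega(ty_j)$, we have $\hat\mu(t)=e^{-qt^2/2+R(t)}$ and
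$$|R^{(m)}(t)|\le CN^{8\epsilon-1}\quad(0\le m\le4),\qquad |R^{(m)}(t)|\le C_mN^{1-m(1/2-\epsilon)}\quad(m\ge5).$$
The case $m=0$ gives $\int_{|t|\le n^\epsilon}|\hat\mu-e^{-qt^2/2}|\le Cn^{9\epsilon-1}$, which proves (i).

For (ii), put $\ell(t)=(1-q)t^2/2+R(t)$. The bounds above give $|\ell^{(m)}|\le C_mn^{-m/6}$ for all $m\ge0$. The derivatives of $e^{\ell(t)}=e^{t^2/2}\hat\mu(t)$ therefore satisfy bounds of the same form. By Taylor's formula,
$$\Big|\hat\mu(t)-e^{-t^2/2}\Big(1+\sum_{r=1}^Ja_r(it)^{2r}\Big)\Big|\le C\,n^{-(J+1)/3}\,|t|^{2J+2}e^{-t^2/2}.$$
The Fourier transform of $\gamma H_{2r}$ is $(it)^{2r}e^{-t^2/2}$, so integrating proves (ii). ∎

### A.3 Concentration of the variance

We show that $q_l-1=\mathcal O(n^{-1/2})$. The variable $q_{l+1}=n_l^{-1}\sum_jv(Z_j^l)$ is an average of conditionally i.i.d. terms. The Marcinkiewicz–Zygmund inequality gives
$$q_{l+1}=\int v\,d\mu_l+\mathcal O(n^{-1/2}). \tag{8}$$
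Whenever $\{q_l<q_*\}$ is negligible, Lemma 3(i) turns this into
$$q_{l+1}=\mathcal V(q_l)+\mathcal O(n^{-1/2}). \tag{9}$$
At fixed depth, the claim follows by induction from $q_0=1$, with $q_*=1/2$. Indeed $\mathcal V(1)=1$, and $\mathcal V$ is smooth near $1$ and polynomially bounded.

For a stable pair, the symmetry of $\mu_l$ shows that $\int v\,d\mu_l$ exceeds $q_*$ by a fixed margin. By (8), the event $\{q_{l+1}<q_*\}$ is negligible, uniformly in $l$. So (9) yields
$$\|q_{l+1}-1\|_p\le\kappa\|q_l-1\|_p+C_pn^{-1/2}, \tag{10}$$
and the claim holds uniformly in $l$.

### A.4 Upper and lower bounds

Fix $J=3\rho+3$. From now on, the indices $k$ and $r$ are at most $J$. Let $e_{k,r}=\mathbb E[p_k(G)H_{2r}(G)]$. The function $p_k$ is a polynomial of degree exactly $k$ in $\phi^2$. Therefore:

- $e_{k,0}=d_k/(2k)!$;
- if $r\ge1$ and $2k+r-2<\rho_2$, then $e_{k,r}=0$;
- if $r\ge1$ and $2k+r-2=\rho_2$, then $e_{k,r}\ne0$ exactly when $c_{k,r}\ne0$.

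Also $e_{1,1}=\mathcal V'(1)$, by (3). Integrating $p_k$ against (7) gives
$$\zeta_k^l=n_l^{1-k}\Big(e_{k,0}+\sum_{r=1}^Je_{k,r}a_r^l\Big)+\mathcal O(n^{-\rho-1}). \tag{11}$$
The term with $e_{k,0}$ is $O(n^{-\rho})$. A non-zero term with $r\ge1$ is $\mathcal O(n^{-(2k+r-2)/2})$, where $2k+r-2\ge\rho$. Hence $\zeta_k^l=\mathcal O(n^{-\rho/2})$.

Expanding (5) gives
$$m_k^{l+1}=\mathbb E\zeta_k^l+\sum_{j=2}^k\binom{n_l}{j}n_l^{-j}\sum_{k_1+\dots+k_j=k}\mathbb E[\zeta^l_{k_1}\cdots\zeta^l_{k_j}]. \tag{12}$$
By (11) and Hölder's inequality,
$$m_k^{l+1}=n_l^{1-k}\sum_{r=1}^Je_{k,r}m_r^l+O(n^{-\rho}). \tag{13}$$
Finally, the law of $Z_1^l$ is $\mathbb E\mu_l$, so (7) gives
$$\Big\|\operatorname{Law}(Z_1^l)-\gamma\Big(1+\sum_{k=1}^Jm_k^lH_{2k}\Big)\Big\|_{(0)}=O(n^{-\rho-1}). \tag{14}$$

**Proof of (a).** Since $m^0=0$, (13) gives $m^l=O(n^{-\rho})$ at each fixed depth. Apply (14).

**Proof of (c).** Let $\Lambda=1+2\max_r|e_{1,r}|$ and $|m|_*=|m_1|+\Lambda\sum_{k\ge2}|m_k|$. In (13), we have $|e_{1,1}|\le\kappa$, and the rows with $k\ge2$ carry a factor at most $1/n$. Thus
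$$|m^{l+1}|_*\le\big(\max(\kappa,\tfrac12)+C/n\big)|m^l|_*+Cn^{-\rho}. \tag{15}$$
For large $n$ the factor is bounded away from $1$. So $\sup_l|m^l|_*=O(n^{-\rho})$, and (14) concludes.

**Proof of (d).** For a general $\mathbf Z^0$, the bounds of A.1 still hold, (8) holds for $l\ge1$, and (10) holds for $l\ge2$. So $q_l-1=\mathcal O(n^{-1/2})$ for $l\ge C_1\log n$, and (14) and (15) apply from that layer on. Since $|m^l|_*$ is bounded by A.1, we get $d_{\rm TV}(Z_1^l,G)\le Cn^{-\rho}$ for $l\ge C_2\log n$. As $n$ is only a lower bound on the widths, we may replace it by $\min(n,e^{l/C_2})$. This gives (d).

**Proof of (b).** By (14) and the equivalence of norms on $\mathbb R^J$, it suffices to find one coefficient $m_k^1$ or $m_k^2$ of absolute value at least $cn^{-\rho}$.

If $\rho=\rho_1$, then $\zeta_j^0=0$ for $j\le\rho$. So (12) gives $m^1_{\rho+1}=e_{\rho+1,0}\,n^{-\rho}$, with $e_{\rho+1,0}\ne0$.

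Otherwise $\rho=\rho_2<\rho_1$. Then all the $\zeta_j^0$ and $m_j^1$ are $O(n^{-\rho-1})$. By (11), so are all the $\mathbb E\zeta_j^1$. Among the $(k,r)$ with $c_{k,r}\ne0$ and $2k+r-2=\rho$, choose the one with the smallest $k$. By (11),
$$\zeta_j^1=\mathcal O(n^{-(\rho+1)/2})\quad(j<k),\qquad \zeta^1_k=n^{1-k}e_{k,r}a_r^1+\mathcal O(n^{-(\rho+1)/2}).$$
Apply (12) to the index $2k\le J$. Every product other than $(\zeta_k^1)^2$ contains an index smaller than $k$. Hence
$$m_{2k}^2=\tfrac12\,e_{k,r}^2\,n^{2-2k}\,\mathbb E(a_r^1)^2+O(n^{-\rho-1/2}). \tag{16}$$

It remains to bound $\mathbb E(a_r^1)^2$ from below. The variable $p_1(G)=(v(G)-1)/2$ is centered, with variance $s^2>0$. For sets $I$ of $r$ neurons, the products $\Pi_I=\prod_{j\in I}p_1(Z_j^0)$ are orthogonal, with squared norm $s^{2r}$.

In the expansion (4) of $a_r^1$, the only monomial that involves all the neurons of $I$ is $n^{-r}\Pi_I$. So $\mathbb E[a_r^1\Pi_I]=n^{-r}s^{2r}$. Bessel's inequality gives
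$$\mathbb E(a_r^1)^2\ge\binom nr n^{-2r}s^{2r}\ge c\,n^{-r}.$$
With (16), this gives $m^2_{2k}\ge c'n^{-\rho}$. ∎

### A.5 The constant of Remark 4

For $(\mathcal W(2,1),\phi^{\rm p}_2)$, the function $p_1$ is odd, so $\zeta_1^l=0$. By (11) and (15), uniformly in $l$,
$$\mathbb E\zeta_k^l=O(n^{-4}),\qquad \zeta_2^l=n^{-1}e_{2,1}a_1^l+\mathcal O(n^{-2}),\qquad \zeta_k^l=\mathcal O(n^{-5/2})\quad(k\ge3).$$
Since $p_2=(2\phi^4-6\phi^2+3)/24$, we have $e_{2,1}=\beta/24$ with $\beta=\mathbb E[\cos(2\pi\Phi(G))H_2(G)]$. Here $\beta\neq0$ because $\rho=3$, and $\beta^2\le1$ by the Cauchy–Schwarz inequality.

For $l\ge1$, the variable $2a_1^l=-n^{-1}\sum_j\cos(\pi\Phi(Z_j^{l-1}))$ is an average of conditionally independent centered terms. So $\mathbb E(a_1^l)^2=1/(8n)+O(n^{-4})$. By (12),
$$m_4^{l+1}=\frac{\beta^2}{9216\,n^3}+O(n^{-7/2}),$$
and the other coefficients are $O(n^{-4})$. Now (14) gives $A=\beta^2\,\mathbb E|H_8(G)|/18432\le\sqrt{8!}/18432<0.011$.

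## Appendix B. Proof of Lemma 2

We cancel finitely many integrals by oscillation and a topological argument, in the spirit of Hobby and Rice (1965). Here the map must also be continuous and preserve the measure.

**Construction.** On $(0,1)$, let $F_k=Q^{2k}$ and $h_r=H_{2r}\circ\Phi^{-1}$, for $1\le k,r\le K$. These functions are continuous and square-integrable. Each of the families $(1,F_1,\dots,F_K)$ and $(1,h_1,\dots,h_K)$ is linearly independent. So there are continuous, compactly supported functions $f_k$ and $g_r$ with
$$\int f_k=\int g_r=0,\qquad\int f_kF_{k'}=\delta_{kk'},\qquad\int g_rh_{r'}=\delta_{rr'} .$$
We will choose, in this order, a small $\eta>0$, a small $\delta>0$ and a large odd integer $M$.

Let $I=[\delta,1-\delta]$ contain all these supports. For $\lambda\in[-\eta,\eta]^{K\times K}$, set
$$\pi_\lambda(x,y)=\frac1{|I|}+\sum_{k,r}\lambda_{kr}\,g_r(x)f_k(y),\qquad x,y\in I .$$
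For small $\eta$ we have $\pi_\lambda\ge1/2$, whatever $\delta$. Both marginals of $\pi_\lambda$ are Lebesgue measure on $I$.

Cut $I$ into $M$ equal cells $I_1,\dots,I_M$. On $I_i$, let $T$ be the monotone bijection onto $I$ that sends Lebesgue measure on $I_i$ to the measure with density $y\mapsto\int_{I_i}\pi_\lambda(x,y)dx$. Take it increasing for odd $i$ and decreasing for even $i$. Outside $I$, let $T$ be the identity.

Since $M$ is odd, the pieces join continuously. The map $T$ is Lipschitz, preserves Lebesgue measure, and depends continuously on $\lambda$ in the uniform norm. In particular, $\phi=Q\circ T\circ\Phi$ gives an admissible pair.

**Averaging.** Let $\bar F_k=F_k$ outside $I$, and for $x\in I$ let
$$\bar F_k(x)=\int_IF_k(y)\pi_\lambda(x,y)\,dy=\frac1{|I|}\int_IF_k+\sum_r\lambda_{kr}g_r(x).$$
For fixed $\delta$, the difference $F_k\circ T-\bar F_k$ is bounded uniformly in $M$ and $\lambda$. It vanishes outside $I$ and has integral zero on each cell. Hence
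$$\int(F_k\circ T-\bar F_k)\,\chi\longrightarrow0\qquad(M\to\infty), \tag{17}$$
uniformly in $\lambda$ and in $\chi$ ranging over any equicontinuous family on $I$.

**Cancellation.** We have $c_{k,r}(\lambda)=\int(F_k\circ T)h_r$, while
$$\int\bar F_kh_r=\lambda_{kr}+\int_{I^c}F_kh_r+\frac1{|I|}\int_IF_k\int_Ih_r .$$
The last two terms tend to $0$ with $\delta$. By (17), for small $\delta$ and then large $M$, we have $|c_{k,r}(\lambda)-\lambda_{kr}|\le\eta$ on the whole cube. So $\lambda\mapsto\lambda-c(\lambda)$ maps the cube continuously into itself. Brouwer's theorem gives a $\lambda$ with $c(\lambda)=0$.

**Stability.** We check stability for every $\lambda$ in the cube. The growth condition is inherited from $Q\circ\Phi$. Since $\phi\ge Q(\delta)$ on $\mathbb R^+$, we can take $q_*=\sigma_w^2Q(\delta)^2/4$, which does not depend on $M$.

There is an absolute constant $C_0$ such that
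$$\int(1+z^2)|\gamma_q-\gamma|\le C_0|q-1|\qquad\text{for all }q>0.$$
This follows by differentiation for $q$ near $1$, and from the bound $3+q$ elsewhere.

Let $\bar v=\sigma_w^2\bar F_1\circ\Phi$. For small $\eta$ and $\delta$, we have $|\bar v(z)-1|\le(1+z^2)/(4C_0)$ for all $z$. On $\Phi^{-1}(I)$ this follows from $\sigma_w^2\int F_1=1$, and outside it from $Q(\Phi(z))=o(|z|)$. Thus $|\int\bar v\,(\gamma_q-\gamma)|\le|q-1|/4$.

For $q\ne1$, define $\chi_q$ by $\chi_q\circ\Phi=(\gamma_q/\gamma-1)/(q-1)$. Then
$$\mathcal V(q)-1=\int\bar v\,(\gamma_q-\gamma)+(q-1)\,\sigma_w^2\int(F_1\circ T-\bar F_1)\chi_q.$$
The derivative of $\chi_q\circ\Phi$ is $z\gamma_q/(q\gamma)$. So the $\chi_q$ with $q\ge q_*$ are equicontinuous on $I$. By (17), the pair is stable with $\kappa=1/2$ once $M$ is large. ∎

## Appendix C. A monotone activation function has order at most 5

Suppose that $\phi$ is monotone and $\rho_2\ge6$. By the proof of Theorem 3(b), $\phi$ vanishes at some $z_0$. So $u=\phi^2$ is non-increasing before $z_0$ and non-decreasing after it. If $z_0=0$, then $c_{1,1}>0$ by (6), which is excluded. The reflection $z\mapsto-z$ leaves the $c_{k,r}$ unchanged, so we may assume that $z_0>0$.

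For $z\ge0$, put $a(z)=u(-z)$, $b(z)=u(z)$ and $x=z^2/z_0^2$. Then $da\ge0$ everywhere, $db\le0$ on $[0,z_0]$, and $db\ge0$ on $[z_0,\infty)$.

We have $c_{1,r}=0$ for $r\le5$ and $c_{2,r}=0$ for $r\le3$. By (6), for every constant $u_1$ and all polynomials $P$ and $h$ with $\deg P\le4$ and $\deg h\le2$,
$$\int_0^\infty P(x)\,z\gamma(z)\,(da+db)=0, \tag{18}$$
$$\int_0^\infty h(x)\,z\gamma(z)\,\big((a-u_1)\,da+(b-u_1)\,db\big)=0. \tag{19}$$

**Choice of a weight.** We set $g(z)=h(x)z\gamma(z)\ge0$, with $h$ chosen as follows.

- If $z_0^2\ge2$, take $h=1$, $z_1=1$ and $z_2=\infty$.
- If $z_0^2<2$, take $h=(3-x)^2$ and $z_2=\sqrt3\,z_0$. On $(0,z_2)$, the function $zg'/g=1-z^2-4x/(3-x)$ decreases from $1$, and it is negative at $x=3/5$. Let $z_1$ be its zero.

In both cases $z_1<z_0<z_2$, and $x\le3/5$ on $[0,z_1]$. The function $g$ increases on $[0,z_1]$ and decreases to $0$ on $[z_1,z_2]$. In the second case we also have
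$$\frac{g(z_0)}{g(z_1)}\ge\frac{4z_0\gamma(z_0)}{9z_0\gamma(0)}\ge\frac4{9e}>\frac1{64}. \tag{20}$$

**Using (18).** Define
$$I_0=\int_0^{z_0}g\,da,\qquad I_1=\int_0^{z_1}g\,|db|,\qquad I_2=\int_{z_2}^\infty g\,db .$$
With $P=h\cdot(1-x^2)$, identity (18) reads
$$\int_0^{z_0}g\,(1-x^2)\,da=\int_{z_0}^\infty g\,(x^2-1)\,da+\int_0^\infty g\,|1-x^2|\,|db| .$$
Hence
$$I_0\ge\tfrac{16}{25}I_1+8I_2.$$
Moreover $I_0>0$. Otherwise $da$ and $db$ would be carried by a finite set, and the continuous function $u$ would be constant.

**Using (19).** Take $u_1=b(z_1)$ and put $d=u(0)-u_1\ge0$. Put $y=\max(0,u_1-b(z_2))$ if $z_2<\infty$, and $y=0$ otherwise. We split (19) into four parts.

1. For $z\le z_0$ we have $a(z)-u_1\ge d+g(z_1)^{-1}\int_0^zg\,da$. Therefore
$$\int_0^\infty g\,(a-u_1)\,da\ge d\,I_0+\frac{I_0^2}{2g(z_1)}.$$

2. On $[0,z_1]$, the measure $|db|$ has mass $d$, and $\int(b-u_1)|db|=d^2/2$. There $g$ increases while $b-u_1$ does not. Chebyshev's integral inequality gives
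$$\int_0^{z_1}g\,(b-u_1)\,db\ge-\tfrac12d\,I_1\ge-d\,I_0.$$

3. On $[z_1,z_2]$ we integrate by parts, and both boundary terms vanish. Since $|b-u_1|\ge y$ on $[z_0,z_2]$,
$$\int_{z_1}^{z_2}g\,(b-u_1)\,db=\frac12\int_{z_1}^{z_2}(b-u_1)^2\,(-dg)\ge\frac12y^2g(z_0).$$

4. Beyond $z_2$ we have $b-u_1\ge-y$, so
$$\int_{z_2}^\infty g\,(b-u_1)\,db\ge-yI_2\ge-\frac{yI_0}8 .$$

Adding the four bounds gives
$$0\ge\frac{I_0^2}{2g(z_1)}+\frac{y^2g(z_0)}2-\frac{yI_0}8 .$$
In the first case $y=0$. In the second case, the quadratic form in $(I_0,y)$ is positive definite by (20). Either way, this contradicts $I_0>0$. ∎

## Appendix D. A smooth monotone pair of order 5

We need $c_{1,r}=0$ for $r\le4$, $c_{2,1}=c_{2,2}=0$, and $d_k=0$ for $k\le5$. We take $\sigma_b=0$.

**A family of activation functions.** Let $s$ be smooth and odd, with $s'>0$ on $(-1,1)$ and $s=1$ on $[1,\infty)$. Choose $g_1,\dots,g_4\in C_c^\infty(-\frac14,\frac14)$ with $\mathbb E[g_i(G)H_{2r}(G)]=\delta_{ir}$ for $1\le r\le4$. For $\lambda\in\mathbb R^4\times(0,\infty)^2$, put
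$$w_\lambda(z)=-s(4z)+\sum_{i=1}^4\lambda_ig_i(z).$$
This function is non-increasing when $\lambda_1,\dots,\lambda_4$ are small.

For large $\tau$, let $R(z)=\frac12(1+s(z-\tau-1))$, which vanishes for $z\le\tau$. Define $\delta>0$ by $\delta^2=\mathbb E[R(G)^2H_4(G)]$, so that $\delta\to0$ as $\tau\to\infty$. Set
$$\phi(z)=s\Big(\frac{z-1/2}{\lambda_5\delta^2}\Big)\sqrt{1+\delta w_\lambda(z)+\sqrt{\lambda_6}\,R(z)} .$$
For large $\tau$, this function is smooth and bounded. On $z\le1/2$, the function $-\phi$ is a product of non-negative non-increasing functions. On $z\ge1/2$ we have $w_\lambda=-1$, and $\phi$ is a product of non-negative non-decreasing functions. So $\phi$ is non-decreasing. Moreover,
$$\phi^2-1=\delta w_\lambda+\sqrt{\lambda_6}\,R-\chi,\qquad\chi(z)=(1-\delta)\Big(1-s\Big(\frac{z-1/2}{\lambda_5\delta^2}\Big)^2\Big).$$

**Solving Constraint 2.** In this paragraph, functions inside expectations are evaluated at $G$. We look for a zero of the continuous map
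$$\Psi_\tau(\lambda)=\Big(\big(\delta^{-1}\mathbb E[(\phi^2-1)H_{2r}]\big)_{1\le r\le4},\ \big(\delta^{-2}\mathbb E[(\phi^2-1)^2H_{2r}]\big)_{r=1,2}\Big).$$
The support of $\chi$ has length $O(\delta^2)$, and $\chi R=0$. As $\tau\to\infty$, both $\mathbb ER^2$ and $\mathbb E[R^2H_2]$ are $o(\delta^2)$. By the Cauchy–Schwarz inequality, $\mathbb E[R\,|H_{2r}|]=o(\delta)$. So $\Psi_\tau$ converges, locally uniformly in $\lambda$, to
$$\Psi(\lambda)=\Big(\lambda_1,\dots,\lambda_4,\ \ \mathbb E[w_\lambda^2H_2]-\tfrac34\alpha\lambda_5,\ \ \mathbb E[w_\lambda^2H_4]+\tfrac{25}{16}\alpha\lambda_5+\lambda_6\Big).$$
Here $\alpha=\gamma(\frac12)\int(1-s^2)^2>0$, and we used $H_2(\frac12)=-\frac34$ and $H_4(\frac12)=\frac{25}{16}$.

Let $f(z)=1-s(4z)^2\ge0$, which is supported in $[-\frac14,\frac14]$. Then $\Psi$ vanishes at the point $\lambda^*$ given by
$$\lambda^*_1=\dots=\lambda_4^*=0,\qquad\lambda_5^*=\frac4{3\alpha}\mathbb E[f\cdot(1-G^2)],\qquad\lambda_6^*=\mathbb E\Big[f\cdot\Big(H_4-\frac{25}{12}(1-G^2)\Big)\Big].$$
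Clearly $\lambda_5^*>0$. Also $\lambda_6^*>0$, since $H_4\ge\frac{21}8>\frac{25}{12}$ on the support of $f$.

The Jacobian $\mathbf J$ of $\Psi$ at $\lambda^*$ is triangular and invertible. Fix a small closed ball around $\lambda^*$. For large $\tau$, the map $\lambda\mapsto\lambda-\mathbf J^{-1}\Psi_\tau(\lambda)$ sends this ball into itself. Brouwer's theorem gives a zero of $\Psi_\tau$, and for this $\lambda$ we have $\rho_2\ge5$.

**Solving Constraint 1.** As $\tau\to\infty$, the functions $\phi^2$ stay uniformly bounded and tend to $1$ almost everywhere. So $\mathbb E\phi(G)^{2k}\to1$. Choose even functions $b_1,\dots,b_5\in C_c^\infty(\mathbb R)$ with $\int z^{2k}b_j=\delta_{jk}$ for $0\le k\le5$. For large $\tau$, the function
$$\gamma+\sum_{k=1}^5(2k-1)!!\Big(\frac1{\mathbb E\phi(G)^{2k}}-1\Big)b_k$$
is a smooth, positive, even probability density. Let $\mathrm P$ be its law. Then $\mathbb E(W\phi(G))^{2k}=(2k-1)!!$ for $k\le5$. So the pair is admissible and $\rho_1\ge5$. By Appendix C, $\rho=5$.

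**Stability.** We have $\sigma_w\to1$, and $\phi^2\ge1-C\delta$ on $\mathbb R^-$. So $q_*=1/4$ is allowed for large $\tau$. By (3),
$$\mathcal V'(q)=\frac{\sigma_w^2}{2q}\,\mathbb E\big[(\phi^2-1)(\sqrt q\,G)\,H_2(G)\big].$$
This is $O(1/q)$ uniformly in $\tau$. By dominated convergence, it also tends to $0$ uniformly on compact subsets of $(0,\infty)$. Hence $|\mathcal V'|\le1/2$ on $[1/4,\infty)$ for large $\tau$. Since $\phi$ is bounded, the pair is stable. ∎
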